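\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\TOL}{\mathrm{TOL}}
\newcommand{\dt}{\Delta t}
\newcommand{\dtm}{\Delta t_{\max}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}

\title{Sharp Lower Bounds for Adaptive Symplectic Euler Approximation of Optimal Control Problems with Non-Smooth Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Karlsson, Larsson, Sandberg, Szepessy, and Tempone derived an error representation and an adaptive algorithm for Symplectic Euler approximation of control problems with $C^2$ Hamiltonians. They proposed to use both for non-smooth Hamiltonians, after a regularization of size $\delta$. We show that the expected error bound, $\TOL+\cO(\delta)$, is false. For every $\epsilon>0$ there is a polynomial problem, with a polynomial value function and a first-order convergent dual, for which the algorithm stops with an error of at least $\TOL^{4/5+\epsilon}$ whenever $\TOL$ and $\delta/\TOL$ are small. The exponent is sharp: the error is $\cO(\TOL^{4/5}+\delta)$ for control-affine problems with $C^2$ data, bounded flux, a compact convex control set, a cost convex in the control, and a value function that is $C^3$ near the optimal paths. For sufficiently small $\delta$, further examples show that the remainder in the representation can be of first order, and that the work can be of order $\TOL^{-2}$, the largest order possible.
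\end{abstract}

\section{Introduction}
This work determines how much of the error control in \cite{KLSST} survives when the Hamiltonian is not smooth. We give examples in which the error, the remainder, and the work are all of a worse order than in the smooth theory, and we prove matching upper bounds.

We consider the minimization of
\begin{equation}\label{eq:problem}
\int_0^T h(X,\alpha)\,\ud t+g(X(T)),\quad\text{where}\quad X'=f(X,\alpha),\quad X(0)=x_0\in\rset^d,
\end{equation}
over measurable controls $\alpha:[0,T]\to\cB$. Let $u(x,t)$ be the optimal cost from the position $x$ at time $t$. It is a viscosity solution of
\begin{equation}\label{eq:HJB}
u_t+H(x,u_x)=0,\qquad u(\cdot,T)=g,
\end{equation}
see \cite{Bardi}, with the Hamiltonian
\[
H(x,\lambda):=\min_{\alpha\in\cB}\cH(x,\lambda,\alpha),\qquad
\cH(x,\lambda,\alpha):=\lambda\cdot f(x,\alpha)+h(x,\alpha).
\]
Smooth data do not make $H$ differentiable. We therefore fix a continuous, strictly convex function $p$ on $\cB$ and put
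\begin{equation}\label{eq:reg}
H^\delta(x,\lambda):=\min_{\alpha\in\cB}\bigl\{\cH(x,\lambda,\alpha)+\delta p(\alpha)\bigr\},\qquad 0<\delta\le1.
\end{equation}
For instance, $p(\alpha)=-\sqrt{1-\alpha^2}$ on $[-1,1]$ turns $-|\lambda|$ into $-\sqrt{\lambda^2+\delta^2}$, as in \cite[Example 3.2]{KLSST}. An entropy penalty gives the soft minimum used in \cite{Ksous}. On a mesh $0=t_0<\dots<t_N=T$, with steps $\dt_n$ and largest step $\dtm$, the Symplectic Euler scheme reads
\begin{equation}\label{eq:scheme}
\begin{aligned}
X_{n+1}&=X_n+\dt_nH^\delta_\lambda(X_n,\lambda_{n+1}),&X_0&=x_0,\\
\lambda_n&=\lambda_{n+1}+\dt_nH^\delta_x(X_n,\lambda_{n+1}),&\lambda_N&=g_x(X_N).
\end{aligned}
\end{equation}
It produces an approximate value $\bar u$. Define the error $E$, the density $\rho_n$, and the remainder $R$ by
\begin{equation}\label{eq:repr}
E:=\bar u-u(x_0,0)=\sum_{n=0}^{N-1}\dt_n^2\rho_n+R,\qquad
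\rho_n:=-\tfrac12\bigl(H^\delta_\lambda\cdot H^\delta_x\bigr)(X_n,\lambda_{n+1}).
\end{equation}

If $H\in C^2$, no regularization is needed. Theorem 2.4 of \cite{KLSST} then gives $R=\cO(\dtm^2)$, provided that $u\in C^3$ and that the discrete dual converges with order one. An adaptive algorithm from \cite{Moon} consequently achieves $\limsup|E|/\TOL\le1$ as the tolerance $\TOL$ tends to zero \cite[Theorem 2.8]{KLSST}. For non-smooth $H$, it is proposed in \cite{KLSST} to run this algorithm with $H^\delta$ and to estimate the error by $\TOL+\cO(\delta)$. An experiment with $\delta=10^{-10}$ suggests there that the $C^2$ assumption may be unnecessary, and the justification is left open. The recent solver \cite{Ksous} uses the same density with a smoothed Hamiltonian and is validated empirically. The a priori theory does extend: on uniform meshes, $E=\cO(\dtm+\delta)$ for Lipschitz Hamiltonians \cite{Sandberg}; see also \cite{SS}.

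Section \ref{sec:results} shows that the a posteriori theory does not extend. The reason is that $\rho_n$ is evaluated at the computed control. Near a kink of $H$, a perturbation of the size of the time step can change this control completely. The discrete minimizer may then avoid a positive density on the long steps, at a cost that the density does not record, and those steps are not refined. It may also seek out a negative density on a single long step, so that only one step is refined on each level. The examples are analyzed in Section \ref{sec:examples}, and the upper bounds are proved in the appendix.

The closest earlier counterexample that we know of is due to Nochetto, Veeser, and Verani \cite{NVV}. They show that a dual weighted residual estimator can severely underestimate the error when the error in the dual solution is neglected, and they propose a safeguard. In our examples of lost accuracy, the dual converges with the full order of the scheme, and the failure grows as $\TOL\to0$. It is also well known that discretized controls can oscillate on singular arcs; see, e.g., \cite{Betts}. Example \ref{ex:singular} uses such an oscillation, driven by the mesh.

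\begin{rem}[Time-dependent data]\label{rem:time}
Explicit time dependence is treated as in \cite[Remark 1.1]{KLSST}, through an additional state $y$ with $y'=1$ and $y(0)=0$. The scalar product in $\rho_n$ includes this component.
\end{rem}

\section{Limits of error estimation and adaptivity}\label{sec:results}
We use two conditions, of which the first is assumed throughout.
\begin{itemize}
\item[(A)] The set $\cB\subset\rset^{d'}$ is compact and convex, and $f,h,g$ belong to $C^2$. The flux $f$ is bounded on $\rset^d\times\cB$ and affine in $\alpha$, and $h$ is convex in $\alpha$.
\item[(B)] The graph of every optimal path for \eqref{eq:problem} has a neighborhood in $\rset^d\times[0,T]$ on which $u$ is bounded in $C^3$.
\end{itemize}
By (A), the minimizer in \eqref{eq:reg} is unique. Hence $H^\delta\in C^1$, and its derivatives are those of $\cH$ at the minimizer. If $\alpha_n$ is the minimizer at $(X_n,\lambda_{n+1})$, then \eqref{eq:scheme} becomes
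\begin{equation}\label{eq:euler}
X_{n+1}=X_n+\dt_nf(X_n,\alpha_n),\qquad
\lambda_n=\lambda_{n+1}+\dt_n\cH_x(X_n,\lambda_{n+1},\alpha_n),
\end{equation}
and $\rho_n=\rho(X_n,\lambda_{n+1},\alpha_n)$ with $\rho:=-\frac12f\cdot\cH_x$.

For arbitrary $\alpha_0,\dots,\alpha_{N-1}\in\cB$, let $X_n$ be given by the first equation in \eqref{eq:euler}, and define
\begin{equation}\label{eq:ubar}
J(\alpha):=\sum_n\dt_nh(X_n,\alpha_n)+g(X_N),\qquad
\bar u:=\min_\alpha\Bigl\{J(\alpha)+\delta\sum_n\dt_np(\alpha_n)\Bigr\}.
\end{equation}
This is the discrete value of \cite{KLSST} for $H^\delta$, because the Legendre transform used there equals $\min\{h+\delta p:f=\beta\}$ by convexity. We have $\partial J/\partial\alpha_n=\dt_n\cH_\alpha(X_n,\lambda_{n+1},\alpha_n)$, so \eqref{eq:scheme} is the first-order optimality condition for \eqref{eq:ubar}. As in \cite{KLSST}, a discrete solution means one that comes from a minimizer. If $J$ is convex, then \eqref{eq:scheme} has only one solution. This is the case in all our examples except Example \ref{ex:lq}.

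\begin{alg}[Adaptivity]\label{alg}
Fix $K>0$, $\gamma\in(0,1)$, $s\in(0,1)$, an integer $M\ge2$, and an initial mesh. Given $\TOL\in(0,1]$ and $\delta$, repeat:
\begin{enumerate}
\item Compute a discrete solution and the indicators
\[
\bar r_n:=\dt_n^2\max\{|\rho_n|,K\dtm^\gamma\}.
\]
\item Stop if $\bar r_n<\TOL/N$ for all $n$.
\item Divide every step with $\bar r_n>s\,\TOL/N$ into $M$ equal parts.
\end{enumerate}
\end{alg}

Algorithm 2.6 of \cite{KLSST} is the case $\gamma=1/2$. We allow other exponents to show that the failure is not caused by this choice. We write
\[
\kappa:=\frac2{2+\gamma},\qquad\text{so that }\kappa=\tfrac45\text{ for }\gamma=\tfrac12.
\]
The \emph{work}, $W$, is the sum of $N$ over all refinement levels, as in \cite[Section 3]{KLSST}. A mesh is \emph{accepted} if it passes the stopping test, whether or not the algorithm generated it. Since $N\dtm\ge T$, an accepted mesh satisfies
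\begin{equation}\label{eq:accepted}
\begin{gathered}
\sum_n\dt_n^2|\rho_n|\le\TOL,\qquad \sum_n\dt_n|\rho_n|^{1/2}\le(N\,\TOL)^{1/2},\\
K\dtm^{2+\gamma}\le\TOL/N,\qquad KT\dtm^{1+\gamma}\le\TOL.
\end{gathered}
\end{equation}
The positive constants $c$ and $C$ may depend on the problem, on $p$, and on the quantities fixed in Algorithm \ref{alg}. They do not depend on $\TOL$, $\delta$, or the current mesh.

We begin with the bounds that hold without smoothness of $H$.

\begin{thm}[Upper bounds]\label{thm:upper}
Assume (A).
\begin{enumerate}
\item[(i)] On every mesh, $|E|+|R|\le C(\dtm+\delta)$ and $R\ge-C(\dtm^2+\delta)$.
\item[(ii)] Algorithm \ref{alg} stops after at most $C/\TOL$ levels, each with $N\le C/\TOL$. In particular, $W\le C^2\,\TOL^{-2}$.
\item[(iii)] If (B) also holds, then $|E|\le C(\TOL^\kappa+\delta)$ on every accepted mesh.
\end{enumerate}
\end{thm}

The estimate of $E$ in (i) is a version of that in \cite{Sandberg}. Together with \eqref{eq:accepted}, it would give only the exponent $2/3$ in (iii) when $\gamma=1/2$.

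In the lower bounds, $\cB$ is an interval, and we assume that
\begin{equation}\label{eq:holder}
|p(\alpha)-p(\alpha')|\le|\alpha-\alpha'|^{1/2},\qquad\alpha,\alpha'\in\cB.
\end{equation}
After a constant rescaling of $\delta$, this covers both regularizations mentioned after \eqref{eq:reg}, as well as the quadratic penalty. We also fix an even integer
\begin{equation}\label{eq:k}
k>\max\{2/\gamma,\ 1/(1-\gamma)\}.
\end{equation}
Then $k\ge4$, $\kappa(1+1/k)<1$, and $1-1/k>\gamma$. For $\gamma=1/2$, every even $k\ge6$ is allowed.

\begin{defn}
A problem satisfying (A) is \emph{regular} if it has a unique optimal path, if $u\in C^3(\rset^d\times[0,T])$, and if on every mesh
\[
\max_n|\lambda_n-u_x(X_n,t_n)|\le C(\dtm+\delta).
\]
\end{defn}

A regular problem satisfies (B), and its discrete paths converge to the optimal path by Step 3 of the appendix. For $\delta\le\dtm$, it thus meets the requirements that \cite[Theorem 2.4]{KLSST} places on the value function and on the discrete solutions. The following theorem is our main result.

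\begin{thm}[Accuracy]\label{thm:accuracy}
Assume \eqref{eq:holder} and \eqref{eq:k}. The polynomial problem in Example \ref{ex:bang} is regular. For every initial mesh and all $K,s,M$, there is a $c>0$ such that, if $\TOL\le c$ and $\delta\le c\,\TOL$, Algorithm \ref{alg} stops with
\[
E\ge c\,\TOL^{\kappa(1+1/k)}\qquad\text{and}\qquad N\ge c/\TOL.
\]
\end{thm}

\begin{rem}
Thus $E/(\TOL+\delta)\to\infty$. Since $k$ can be arbitrarily large, the exponent $\kappa$ in Theorem \ref{thm:upper} cannot be increased. A uniform mesh with the same $N$ has error $\cO(\TOL)$, so here adaptivity lowers the order of convergence. There is no conflict with the theorems of \cite{KLSST}, which concern a fixed smooth Hamiltonian.
\end{rem}

The next theorem shows that the representation itself fails, and that the exponent $\kappa$ is attained on accepted meshes.

\begin{thm}[Remainder]\label{thm:remainder}
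Assume \eqref{eq:holder} and \eqref{eq:k}. The polynomial problem in Example \ref{ex:singular} is regular, and there is a $c>0$ with the following properties.
\begin{enumerate}
\item[(i)] There are meshes with $\dtm\to0$, whose steps all equal $\dtm$ or $\dtm/2$, such that $R\ge c\,\dtm$ whenever $\delta\le c\,\dtm^{1+1/k}$.
\item[(ii)] For every $\TOL\le c$, there is a mesh that is accepted and has $E\ge c\,\TOL^\kappa$ whenever $\delta\le c\,\TOL$.
\end{enumerate}
\end{thm}

For ordinary differential equations, the algorithm of \cite{Moon} with a constant tolerance uses $\cO(N\log N)$ steps in total, where $N$ refers to the final mesh. Here the total can be of order $N^2$.

\begin{thm}[Work]\label{thm:work}
Let the initial mesh be uniform. Consider either
\begin{enumerate}
\item[(i)] the scalar linear-quadratic Example \ref{ex:lq}, with $|p(\alpha)-p(\alpha')|\le|\alpha-\alpha'|$ and $\delta\le c\,\TOL$, or
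\item[(ii)] the convex Example \ref{ex:convex}, with \eqref{eq:holder} and $\delta\le c\,\TOL^2$.
\end{enumerate}
If $c$ is small enough and $\TOL\le c$, then Algorithm \ref{alg} uses at least $(4M\,\TOL)^{-1}$ levels, and
\[
W\ge(4M\,\TOL)^{-2}.
\]
In both cases, a uniform mesh with $\cO(\TOL^{-1/2})$ steps gives $|E|\le\TOL$.
\end{thm}

Accuracy is restored if the indicator also takes into account the controls on the other side of a nearby kink.

\begin{prop}[Safeguard]\label{prop:safe}
Assume (A) and (B), and fix $\omega>0$. In Algorithm \ref{alg}, replace $|\rho_n|$ by $\hat\rho_n$, the larger of $|\rho_n|$ and
\[
\sup\bigl\{|\rho(x,\lambda,a)|:\ |x-X_n|+|\lambda-\lambda_{n+1}|\le\omega,\ a\in\cB,\ \cH(x,\lambda,a)=H(x,\lambda)\bigr\}.
\]
Then the algorithm stops. If $\delta=o(\TOL)$, then $\limsup_{\TOL\to0}|E|/\TOL\le1$.
\end{prop}

\section{Examples}\label{sec:examples}
In all four examples,
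\[
T=1,\qquad X'=\alpha\in\rset,\qquad X(0)=0,
\]
and the optimal value is zero. In this section, $x$ and $X_n$ denote the scalar state, and $y$ is the time state of Remark \ref{rem:time}. The corresponding duals are $\lambda^1$ and $\lambda^2$.

The function $\cH(X_n,\lambda_{n+1},\cdot)$ is affine, and we denote its slope by $\sigma_n$. Thus $\partial J/\partial\alpha_n=\dt_n\sigma_n$. If $\sigma_n\ne0$, let $a_n$ be the endpoint of $\cB$ that minimizes $\sigma_n\alpha$. Comparing $\alpha_n$ with $a_n$ in \eqref{eq:reg} gives $|\sigma_n||\alpha_n-a_n|\le\delta|\alpha_n-a_n|^{1/2}$, that is,
\begin{equation}\label{eq:switch}
|\alpha_n-a_n|\le(\delta/\sigma_n)^2.
\end{equation}

\begin{ex}[A constant optimal control]\label{ex:bang}
Let
\[
\cB=[0,1],\qquad h=y^k(1-\alpha)-x-y\alpha,\qquad g=xy.
\]
Since $x+y\alpha$ is the time derivative of $xy$, the cost from $(x,y)$ equals $xy$ plus the integral of $y^k(1-\alpha)\ge0$. Hence $u=xy$, and $\alpha\equiv1$ is the unique optimal control. The Hamiltonian is $\lambda^2+y^k-x+\min\{0,\lambda^1-y-y^k\}$.
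\end{ex}

\begin{proof}[Proof of Theorem \ref{thm:accuracy}]
Summation by parts and \eqref{eq:euler} give
\begin{equation}\label{eq:bang}
\begin{gathered}
J=\sum_n\dt_n\bigl(t_n^k(1-\alpha_n)+\dt_n\alpha_n\bigr),\qquad\sigma_n=\dt_n-t_n^k,\\
\rho_n=\alpha_n-\tfrac k2t_n^{k-1}(1-\alpha_n),\\
\lambda_n^1=t_n,\qquad\lambda_n^2=X_n+\sum_{j\ge n}\dt_jkt_j^{k-1}(1-\alpha_j).
\end{gathered}
\end{equation}

\emph{Step 1.} To prove regularity, we bound the last sum. Put $\varepsilon=\dtm+\delta$ and $a=(2\varepsilon)^{1/k}$. The terms with $t_j\le a$ contribute at most $ka^{k-1}(a+\varepsilon)\le C\varepsilon$. If $t_j>a$, then $\sigma_j\le-t_j^k/2$ and $\dt_j\le t_j$. By \eqref{eq:switch}, these terms contribute at most
\[
4k\delta^2\sum_{t_j>a}\dt_jt_j^{-k-1}\le C\delta^2\int_a^\infty t^{-k-1}\,\ud t\le C\varepsilon.
\]

\emph{Step 2.} We show that the steps near $t=0$ remain long. By Theorem \ref{thm:upper}(ii), there is a $C_0$ such that on all levels
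\[
s\,\TOL/N\ge\vartheta:=s\,\TOL^2/C_0.
\]
Choose $\nu\in(0,1/M]$ such that $\dt_n\ge\nu\dtm$ for all steps of the initial mesh. Set
\[
\Delta:=M^{-1}(\nu^\gamma\vartheta/K)^{1/(2+\gamma)},\qquad t_*:=(\Delta/2)^{1/k}.
\]
The number $\Delta$ is a constant multiple of $\TOL^\kappa$. If $c$ is small, then all initial steps exceed $\Delta$, $t_*<1$, and, by \eqref{eq:k},
\begin{equation}\label{eq:small}
4\delta^2\le\vartheta,\qquad\tfrac k2t_*^{k-1}\le K\Delta^\gamma.
\end{equation}
Call a step \emph{early} if $t_n\le t_*$. We claim that on every level
\begin{equation}\label{eq:invariant}
\dt_n\ge\Delta\quad\text{and}\quad\dt_n\ge\nu\dtm\qquad\text{for all early steps.}
\end{equation}

This holds initially. Suppose that it holds on some level, and consider an early step. Then $\sigma_n\ge\dt_n/2$, so \eqref{eq:switch} gives $\alpha_n\dt_n^2\le4\delta^2$. Moreover, $|\rho_n|\le\max\{\alpha_n,\frac k2t_*^{k-1}\}$. By \eqref{eq:small}, the step can be divided only if
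\begin{equation}\label{eq:cutoff}
K\dtm^\gamma\dt_n^2>s\,\TOL/N.
\end{equation}
In that case $K\nu^{-\gamma}\dt_n^{2+\gamma}>\vartheta$, which means that $\dt_n/M>\Delta$. Furthermore, every step of length at least $\dt_n$ satisfies \eqref{eq:cutoff} and is also divided. The largest step on the next level is therefore at most
\[
\max\{\dtm/M,\ \dt_n\}\le\nu^{-1}\dt_n/M.
\]
Thus the parts of a divided early step satisfy both inequalities in \eqref{eq:invariant}. An undivided early step also does, since $\dtm$ cannot increase. Every early step of the new mesh is of one of these two kinds, and the claim follows.

\emph{Step 3.} On the final mesh, $\dtm\le C\,\TOL^{1/2}\le t_*/4$ by \eqref{eq:accepted}. The steps with $t_*/2\le t_n\le t_*$ hence have total length at least $t_*/4$. All terms of $J$ in \eqref{eq:bang} are nonnegative. By \eqref{eq:invariant}, an early term is at least $\dt_nt_n^k$. Consequently,
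\[
E\ge(t_*/2)^k\,t_*/4-\delta\max|p|.
\]
The first term is a constant multiple of $\TOL^{\kappa(1+1/k)}$, and it dominates the second by \eqref{eq:k}.

Finally, \eqref{eq:switch} and \eqref{eq:bang} show that $\rho_n\ge1/4$ for $t_n\ge1/2$ when $\TOL$ is small. The second inequality in \eqref{eq:accepted} then gives $N\,\TOL\ge1/64$.
\end{proof}

\begin{ex}[A singular arc]\label{ex:singular}
Let
\[
\cB=[-1,1],\qquad h=x^k+x+y\alpha-2y,\qquad g=y^2-xy.
\]
The total cost equals $\int_0^1X^k\,\ud t$, so $X\equiv0$ is the unique optimal path. From other positions it is optimal to move to $x=0$ at full speed. Hence
\[
u=y^2-xy+v(x,t),\qquad v=\frac{|x|^{k+1}-(x-1+t)_+^{k+1}-(-x-1+t)_+^{k+1}}{k+1}.
\]
In particular, $u\in C^3$ and $|v_x|\le|x|^k$. For $k=10$, this is the test problem \cite[Example 3.2]{KLSST}, started at the origin and with a total derivative moved between the running and terminal costs.
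\end{ex}

\begin{proof}[Proof of Theorem \ref{thm:remainder}]
With $\xi_n:=\sum_{j\ge n}\dt_jkX_j^{k-1}$, we have
\begin{equation}\label{eq:sing}
\begin{gathered}
J=\sum_n\dt_nX_n^k+\sum_n\dt_n^2(1-\alpha_n),\qquad\sigma_n=\xi_{n+1}-\dt_n,\\
\rho_n=1-\alpha_n-\tfrac k2\alpha_nX_n^{k-1},\qquad\lambda_n^1=\xi_n-t_n,\qquad\lambda_n^2=2t_n-X_n.
\end{gathered}
\end{equation}

\emph{Step 1.} We prove regularity. Put $\varepsilon=\dtm+\delta$, and suppose that the maximum of $\xi_n$ exceeds $3\varepsilon$. Since $\xi_0=\xi_1$ and $\xi_N=0$, it is attained at an index $0<n<N$. There, $X_{n-1}\le0\le X_n$. But $\sigma_{n-1}>2\varepsilon$, so $\alpha_{n-1}<0$ by \eqref{eq:switch}, a contradiction. The minimum is treated in the same way, and hence $|\xi_n|\le3\varepsilon$.

Let $r=|X_n|\le t_n$. If $r\ge4\dtm$, the steps contained in $[t_n-r/2,t_n]$ have total length at least $r/4$. On these steps, $X_j$ has a constant sign and $|X_j|\ge r/2$. Thus $k(r/2)^{k-1}r/4\le6\varepsilon$. If $r<4\dtm$, then $r^k\le r\le4\varepsilon$. In both cases $|X_n|^k\le C\varepsilon$, and the bound on the dual follows from \eqref{eq:sing}.

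\emph{Step 2.} We construct the meshes. Let $q$ be a large integer, and put
\[
\ell:=\frac1{4q+2},\qquad A:=(2\ell)^k,\qquad F:=\bigcup_{i=0}^{q-1}\bigl[(4i+1)\ell,(4i+3)\ell\bigr].
\]
Let $Z$ be the sawtooth with $Z(0)=0$, slope $-1$ on $F$, and slope $1$ elsewhere. It equals $\pm\ell$ at its corners, and $Z(1)=2\ell$. Put $\xi(t)=\int_t^1kZ^{k-1}\,\ud t'$. The function $\xi+Z^k$ is constant on each rising part, and $\xi-Z^k$ is constant on each falling part. Going backwards from $t=1$, we find
\begin{equation}\label{eq:xi}
\xi=A-Z^k\le A\ \text{ outside }F,\qquad \xi=A-2\ell^k+Z^k\ge\tfrac78A\ \text{ on }F.
\end{equation}
Use steps of length $\Delta$ outside $F$ and of length $\Delta'$ on $F$, where $\ell/\Delta$ and $\ell/\Delta'$ are integers and
\[
\tfrac54A\le\Delta\le\tfrac32A,\qquad\Delta'\le\Delta/2.
\]
Such a $\Delta$ exists because $\ell/A\to\infty$ as $q\to\infty$.

Let $\alpha^0$ be the discrete control with path $Z(t_n)$, and define $\xi_n^0$ and $\sigma_n^0$ from this path as above. The Riemann sum $\xi_n^0$ differs from $\xi(t_n)$ by at most $C\ell^{k-2}\Delta=o(A)$. For large $q$, \eqref{eq:xi} therefore gives
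\begin{equation}\label{eq:margin}
\sigma_n^0\le-A/10\ \text{ where }\alpha_n^0=1,\qquad\sigma_n^0\ge A/10\ \text{ where }\alpha_n^0=-1.
\end{equation}

\emph{Step 3.} We show that the discrete solution follows the sawtooth if $\delta\le c_0A\ell$, for a small constant $c_0$. Put $D=\sum_n\dt_n|\alpha_n-\alpha_n^0|$. The convexity of $J$, \eqref{eq:margin}, the minimality of $\alpha$, and \eqref{eq:holder} give
\[
AD/10\le J(\alpha)-J(\alpha^0)\le\delta\sum_n\dt_n|\alpha_n-\alpha_n^0|^{1/2}\le\delta D^{1/2}.
\]
Hence $|X_n-Z(t_n)|\le D\le100c_0^2\ell^2$. For small $c_0$, it follows that $|X_n|\le3\ell$ and $|\sigma_n-\sigma_n^0|\le C\ell^{k-2}D\le A/20$. By \eqref{eq:switch},
\begin{equation}\label{eq:long}
(1-\alpha_n)\Delta^2\le900\,\delta^2\qquad\text{on the steps outside }F.
\end{equation}
The set where $|Z|\ge\ell/2$ has measure at least $1/2$, and $|X_n|\ge\ell/3$ on every step that meets it. Thus $\sum_n\dt_nX_n^k\ge\frac12(\ell/3)^k$. By \eqref{eq:sing},
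\[
E\ge\sum_n\dt_nX_n^k-C\delta,\qquad R=\sum_n\dt_nX_n^k+\cO(\Delta\ell^{k-1}+\delta).
\]
For large $q$, both $E$ and $R$ are therefore at least $cA$. The choice $\Delta'=\Delta/2$ proves (i).

\emph{Step 4.} For (ii), let $q$ be the smallest positive integer with $K(3A/2)^{2+\gamma}\le\TOL^2/32$. Then $A$ is comparable to $\TOL^\kappa$. For small $\TOL$, we can choose $\Delta'\in[\TOL/8,\TOL/4]$, and $\TOL\le c_0A\ell$ by \eqref{eq:k}. Step 3 gives $E\ge c\,\TOL^\kappa$. Since $N\le1/\Delta'$, we have
\[
\TOL/N\ge\max\{4\Delta'^2,\ \TOL^2/8\}.
\]
On $F$, the indicators satisfy $\bar r_n\le3\Delta'^2$. Outside $F$, we use \eqref{eq:long} and $\frac k2|X_n|^{k-1}\le C\Delta^{1-1/k}\le K\Delta^\gamma$ to obtain
\[
\bar r_n\le900\,\delta^2+K\Delta^{2+\gamma}<\TOL^2/8\qquad\text{for }\delta\le\TOL/100.
\]
The mesh is thus accepted.
\end{proof}

In the last two examples, we write $z_n=\dt_n\alpha_n$ and $Y=X_N=\sum_nz_n$.

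\begin{ex}[A linear-quadratic problem]\label{ex:lq}
Let $\cB=[0,1]$, $h=2x\alpha$, and $g=-x^2/2$. The total cost is $X(1)^2/2$, and $H=\min\{0,\lambda+2x\}$. The discrete quantities are
\[
J=\tfrac12Y^2-\sum_nz_n^2,\qquad\rho_n=-\alpha_n^2.
\]
\end{ex}

\begin{ex}[A convex problem]\label{ex:convex}
Let $\cB=[0,1]$, $b(y)=y+y^2/4$, $h=b'(y)x+b(y)\alpha$, and $g=x^2-b(y)x$. The total cost is $X(1)^2$. Summation by parts gives
\begin{gather*}
J=Y^2-\sum_nq_nz_n,\qquad q_n=\dt_n\Bigl(1+\frac{t_n+t_{n+1}}4\Bigr)+\frac14\sum_{j>n}\dt_j^2,\\
\sigma_n=2Y-q_n,\qquad\rho_n=-(1+t_n/2)\alpha_n-X_n/4.
\end{gather*}
\end{ex}

Both problems satisfy (A), which is all that the upper bound on the work requires. In both, $u$ equals the polynomial $g$ on the set $x\ge0$, which no path leaves. They do not satisfy (B), because $u_{xx}$ jumps at $x=0$.

\begin{proof}[Proof of Theorem \ref{thm:work}]
In both examples $-\dtm^2\le\min J\le0$, which gives the assertion about uniform meshes.

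By a \emph{$\Delta$-mesh} we mean a mesh with at least one \emph{long} step, of length $\Delta$, and with all other steps of length $\Delta/M$. In case (ii), we also require that the long steps come first. On such a mesh, $1/\Delta\le N\le M/\Delta$. Suppose that
\begin{equation}\label{eq:range}
4\,\TOL\le\Delta\le\Delta_1:=\min\{1,K^{1/(1-\gamma)}\}.
\end{equation}
We first show that there is a long step $m$, which in case (ii) is the last one, such that
\begin{equation}\label{eq:single}
|\rho_m|\ge\frac14,\qquad|\rho_n|\le\max\Bigl\{K\Delta^\gamma,\frac{s\,\TOL}{M\Delta}\Bigr\}\quad\text{for }n\ne m.
\end{equation}

\emph{Step 1.} In case (i), we may assume that $\delta\le\Delta/100$ and $p(0)=0$. The penalty in \eqref{eq:ubar} then has modulus at most $\delta Y$. Let $z_m=\max_nz_n$, and compare with the control that is one on a single long step and zero elsewhere. This gives $\frac12Y^2-(z_m+\delta)Y\le-\frac12\Delta^2+\delta\Delta$, or
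\[
(Y-z_m-\delta)^2\le(z_m+\delta)^2-\Delta^2+2\delta\Delta.
\]
The right-hand side must be nonnegative, so $z_m\ge0.97\Delta$. It is at most $0.0401\Delta^2$, so $Y-z_m\le0.22\Delta$. If $z_n>0$ for some $n\ne m$, then replacing $z_n$ by zero changes the penalized cost by at most
\[
z_n\bigl(-Y+\tfrac32z_n+\delta\bigr)<0,
\]
which is impossible. Hence $m$ is long, $\alpha_m\ge0.97$, and all other controls vanish. This proves \eqref{eq:single}.

\emph{Step 2.} In case (ii), we may assume that $\delta\le\Delta^2/100$. Let $m$ be the last long step. The formula for $q_n$ gives
\[
\Delta\le q_m\le\tfrac32\Delta,\qquad q_{m-j}=q_m-\tfrac14j\Delta^2,\qquad q_n\le\tfrac34\Delta\quad\text{for }n>m.
\]
If $\sigma_m<0$, then $Y<3\Delta/4$, so $1-\alpha_m>1/4$, and \eqref{eq:switch} yields $|\sigma_m|\le2\delta$. Thus $\sigma_m\ge-2\delta$ in any case. It follows that $\sigma_{m-j}\ge j\Delta^2/5$ for $j\ge1$, and that $\sigma_n\ge\Delta/5$ for $n>m$. By \eqref{eq:switch},
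\[
\alpha_{m-j}\le\frac{25\delta^2}{j^2\Delta^4},\qquad\alpha_n\le\frac{25\delta^2}{\Delta^2}\quad\text{for }n>m.
\]
Summing, we find $Y-z_m\le70\delta^2/\Delta^3\le\Delta/100$. Since $2Y\ge q_m-2\delta\ge0.98\Delta$, we obtain $|\rho_m|\ge\alpha_m\ge0.48$. For $n\ne m$,
\[
|\rho_n|\le\max\{3\alpha_n,Y/2\}\le\max\{75c^2(\TOL/\Delta)^4,\ \Delta\}.
\]
Together with \eqref{eq:range}, this proves \eqref{eq:single} when $75c^2\le s/M$.

\emph{Step 3.} We now follow the algorithm for small $\TOL$. As long as $\Delta>\Delta_1$, the cut-off term in the indicator prevents stopping and causes every step to be divided. In the range \eqref{eq:range}, we have
\[
\bar r_m\ge\Delta^2/4\ge\TOL\,\Delta\ge\TOL/N,
\]
so the algorithm continues and divides step $m$. By \eqref{eq:single} and $N\le M/\Delta$, any other step is divided exactly when it satisfies \eqref{eq:cutoff}. The divided steps are therefore $m$ alone, all long steps, or all steps. In each case, the next mesh is a $\Delta$-mesh or a $(\Delta/M)$-mesh.

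If $\Delta\le4M^2\,\TOL$, then $K\Delta^{2+\gamma}\le s\,\TOL\,\Delta/M$, so only step $m$ is divided. Let $\Delta_*\in[4\,\TOL,4M\,\TOL)$ be the initial step divided by a power of $M$. The algorithm reaches an $M\Delta_*$-mesh, and it divides the long steps one by one until the mesh is uniform with step $\Delta_*$. It then divides these $1/\Delta_*$ steps one by one. This takes $1/\Delta_*$ levels, each with at least $1/\Delta_*$ steps.
\end{proof}

\section{Conclusions}
Smoothness of the Hamiltonian cannot simply be dropped from the theory in \cite{KLSST}, even for polynomial data, a smooth value function, and a first-order convergent dual. Under (A) and (B), and for small $\delta/\TOL$, the sharp worst-case exponent for the error of the adaptive algorithm is $4/5$. No other cut-off exponent in $(0,1)$ restores the exponent one, but the enlarged density in Proposition \ref{prop:safe} does. Under (A), and for sufficiently small $\delta$, the worst-case work is of order $\TOL^{-2}$.

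Our lower bounds do not cover large values of $\delta/\TOL$. The meshes that attain the exponent $4/5$ exactly are constructed by hand, while those generated by the algorithm come arbitrarily close to it. We have not determined the worst-case work when (B) is also required.

\appendix
\section{Proofs of Theorem \ref{thm:upper} and Proposition \ref{prop:safe}}
Since $f$ is bounded, all continuous and discrete paths stay in a fixed ball. By \eqref{eq:euler} and Gronwall's inequality,
\[
|\lambda_n|\le C,\qquad|\lambda_{n+1}-\lambda_n|\le C\dt_n,\qquad|\rho_n|\le C.
\]

\emph{Step 1.} We prove (i), using the usual dual weighting of local errors. Let $\hat X$ be the exact path for the control that equals $\alpha_n$ on $[t_n,t_{n+1})$. Then $e_n:=\hat X(t_n)-X_n=\cO(\dtm)$, and on this step
\[
\hat X(t)-X_n=e_n+(t-t_n)f(X_n,\alpha_n)+\cO(\dtm^2).
\]
Taylor expansion of $\cH$ and \eqref{eq:euler} give
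\begin{align*}
&\lambda_{n+1}\cdot(e_{n+1}-e_n)+\int_{t_n}^{t_{n+1}}\bigl(h(\hat X,\alpha_n)-h(X_n,\alpha_n)\bigr)\,\ud t\\
&\qquad=\int_{t_n}^{t_{n+1}}\bigl(\cH(\hat X,\lambda_{n+1},\alpha_n)-\cH(X_n,\lambda_{n+1},\alpha_n)\bigr)\,\ud t\\
&\qquad=(\lambda_n-\lambda_{n+1})\cdot e_n-\dt_n^2\rho_n+\cO(\dt_n\dtm^2).
\end{align*}
Sum over $n$, and use $g(\hat X(T))-g(X_N)=\lambda_N\cdot e_N+\cO(\dtm^2)$. The exact cost of this control is then seen to be
\[
\bar u-\sum_n\dt_n^2\rho_n+\cO(\dtm^2+\delta).
\]
It is at least $u(x_0,0)$, so $R\ge-C(\dtm^2+\delta)$.

Conversely, take any measurable control, with path $X$, and let $a_n\in\cB$ be its mean over step $n$. Since $f$ is affine in the control,
\[
X(t_{n+1})-X(t_n)=\dt_nf(X(t_n),a_n)+\cO(\dt_n^2).
\]
The Euler path for $\{a_n\}$ is therefore within $\cO(\dtm)$ of $X$. By Jensen's inequality for $h$, $J(a)$ exceeds the cost of the given control by at most $C\dtm$. Hence $E\le C(\dtm+\delta)$. As $|E-R|\le C\dtm$, (i) follows.

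\emph{Step 2.} We prove (ii). Let $\Lambda$ be a bound for $\max\{|\rho_n|,K\dtm^\gamma\}$ on all meshes. A step is divided only if $\Lambda\dt_n^2>s\,\TOL/N$, and $N$ never decreases. On a level with $N$ steps, every step is thus either one of the $N_0$ initial steps or longer than $M^{-1}(s\,\TOL/(\Lambda N))^{1/2}$. Therefore
\[
N\le N_0+TM\Bigl(\frac{\Lambda N}{s\,\TOL}\Bigr)^{1/2},\qquad\text{so}\qquad N\le2N_0+\frac{T^2M^2\Lambda}{s\,\TOL}.
\]
Since $s<1$, every level except the last increases $N$. This proves (ii).

\emph{Step 3.} Consider any sequence of discrete solutions with $\dtm+\delta\to0$. We pass to a subsequence along which the piecewise linear interpolants of $X_n$ and $\lambda_n$ converge uniformly, to $X$ and $\lambda$. Let $\alpha(t)$ denote the piecewise constant discrete control. We may also assume that the images of Lebesgue measure under $t\mapsto(t,\alpha(t))$ converge weakly to a measure $\mu=\ud t\,\mu_t(\ud a)$ on $[0,T]\times\cB$. Passing to the limit in the summed form of \eqref{eq:euler}, we obtain
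\begin{equation}\label{eq:limit}
X'=\int f(X,a)\,\mu_t(\ud a),\qquad-\lambda'=\int\cH_x(X,\lambda,a)\,\mu_t(\ud a),
\end{equation}
with $X(0)=x_0$ and $\lambda(T)=g_x(X(T))$. Since $E\to0$ by (i),
\begin{equation}\label{eq:limitcost}
\int h(X(t),a)\,\ud\mu+g(X(T))=u(x_0,0).
\end{equation}
By (A), the mean control $\int a\,\mu_t(\ud a)$ generates $X$ at no greater cost, so $X$ is an optimal path. Moreover,
\begin{equation}\label{eq:limitrho}
\sum_n\dt_n|\rho_n|^{1/2}\to\int|\rho(X(t),\lambda(t),a)|^{1/2}\,\ud\mu.
\end{equation}
Let $S$ be the part of the support of $\mu$ where $0<t<T$.

\emph{Step 4.} Assume (B) from now on. Near the graph of $X$, define
\[
G(x,t,a):=u_t+\cH(x,u_x,a),\qquad Q(x,t,a):=u_{tt}+2u_{xt}\cdot f+f\cdot u_{xx}f.
\]
By \eqref{eq:HJB}, $G\ge0$. By \eqref{eq:limit} and \eqref{eq:limitcost}, $\int G(X(t),t,a)\,\ud\mu=0$. For $(t,a)\in S$, the function $G(\cdot,\cdot,a)$ therefore attains the minimum value zero at the interior point $(X(t),t)$. At this point,
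\[
0=G_x=u_{xt}+u_{xx}f+\cH_x(x,u_x,a),\qquad0=G_t=u_{tt}+u_{xt}\cdot f.
\]
The first identity shows that $u_x(X(t),t)$ solves the same linear terminal value problem as $\lambda$, so $\lambda(t)=u_x(X(t),t)$. Since $Q=G_t+f\cdot G_x-f\cdot\cH_x$, we conclude that for $(t,a)\in S$,
\begin{equation}\label{eq:onS}
\cH(X(t),\lambda(t),a)=H(X(t),\lambda(t)),\qquad Q(X(t),t,a)=2\rho(X(t),\lambda(t),a).
\end{equation}

\emph{Step 5.} We construct a discrete competitor from the controls in $S$. For this we use the following theorem of B\'ar\'any and Grinberg \cite{BG}: if $V_0,\dots,V_{N-1}$ are subsets of the ball $\{|v|\le r\}$ in $\rset^d$, and the convex hull of each contains the origin, then there are $v_n\in V_n$ with $|v_0+\dots+v_m|\le2dr$ for all $m<N$. We apply it to
\[
V_n=\bigl\{\dt_nf(X(t),a)-X(t_{n+1})+X(t_n):\ (t,a)\in S,\ t_n<t<t_{n+1}\bigr\},
\]
with $r=C\dtm$. By \eqref{eq:limit}, the origin is the mean of a probability measure concentrated on $V_n$, so it lies in the convex hull of $V_n$.

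Let $(\tau_n,a_n)\in S$ correspond to the selected $v_n$, and let $Y_n$ be the Euler path for $\{a_n\}$. Then
\[
Y_m-X(t_m)=\sum_{n<m}v_n+\sum_{n<m}\dt_n\bigl(f(Y_n,a_n)-f(X(\tau_n),a_n)\bigr),
\]
and Gronwall's inequality gives $|Y_n-X(\tau_n)|\le C\dtm$. Far enough along the subsequence, the polygon through the points $(Y_n,t_n)$ thus lies in the neighborhood given by (B). Taylor's formula yields
\begin{multline*}
\dt_nh(Y_n,a_n)+u(Y_{n+1},t_{n+1})-u(Y_n,t_n)\\
=\dt_nG(Y_n,t_n,a_n)+\tfrac12\dt_n^2Q(Y_n,t_n,a_n)+\cO(\dt_n^3).
\end{multline*}
The function $G(\cdot,\cdot,a_n)$ has bounded second derivatives and vanishes, with its gradient, at $(X(\tau_n),\tau_n)$. Hence $G(Y_n,t_n,a_n)=\cO(\dtm^2)$. The function $Q$ is Lipschitz continuous. Summing over $n$ and using \eqref{eq:onS}, we find
\begin{equation}\label{eq:competitor}
E\le\sum_n\dt_n^2\,\rho(X(\tau_n),\lambda(\tau_n),a_n)+C(\dtm^2+\delta).
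\end{equation}
Here $C$ may depend on the limit path, but it is fixed along the subsequence.

\emph{Step 6.} Suppose that (iii) is false. Then there is a sequence of accepted meshes with $|E|/(\TOL^\kappa+\delta)\to\infty$. Since $E$ is bounded, $\TOL$ and $\delta$ tend to zero, and $\dtm^2=o(\TOL)$ by \eqref{eq:accepted}. By (i), $\dtm/\TOL^\kappa\to\infty$, so \eqref{eq:accepted} gives
\[
N\,\TOL\le\frac{\TOL^2}{K\dtm^{2+\gamma}}\to0.
\]
Pass to a subsequence as in Step 3. By \eqref{eq:accepted} and \eqref{eq:limitrho}, $\rho(X(t),\lambda(t),a)=0$ on $S$. Then \eqref{eq:competitor} gives $E\le C(\TOL+\delta)$. On the other hand, (i) and \eqref{eq:accepted} give
\begin{equation}\label{eq:below}
E\ge-\TOL-C(\dtm^2+\delta).
\end{equation}
Thus $|E|\le C(\TOL+\delta)$ along the subsequence. Since $\kappa<1$, this is a contradiction.

\emph{Step 7.} We finally prove Proposition \ref{prop:safe}. The numbers $\hat\rho_n$ are uniformly bounded, so the algorithm stops by Step 2. On its final mesh, \eqref{eq:accepted} and \eqref{eq:below} still hold, and $\sum_n\dt_n^2\hat\rho_n\le\TOL$. In particular, $\liminf E/\TOL\ge-1$.

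Given any sequence $\TOL\to0$, pass to a subsequence as in Step 3. Eventually,
\[
|X(\tau_n)-X_n|+|\lambda(\tau_n)-\lambda_{n+1}|\le\omega\qquad\text{for all }n.
\]
By the first identity in \eqref{eq:onS}, each density in \eqref{eq:competitor} is then at most $\hat\rho_n$. Hence $E\le\TOL+o(\TOL)$ along the subsequence, and $\limsup E/\TOL\le1$ follows.\qed

\end{document}
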